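# Exponential Slowness of the EM Algorithm in Large Dynamic Factor Models with Idiosyncratic Trends

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many iterations the EM algorithm needs in a large non-stationary factor model when idiosyncratic trends are carried as latent states and the variance of a small artificial measurement noise is re-estimated at each step. Suppose that the idiosyncratic increments are positively autocorrelated and the factors are not cointegrated. A starting error in a loading is then removed in one iteration if the series has no trend of its own. If it has one, the number of iterations is exponential in the sample size $T$, and we find the limit law of the exponent. For cointegrated factors we prove the lower bound $e^{cT/\log T}$ when the numbers of series of both kinds are of order $T$. With observed factors, even a correctly specified model started at the true loadings needs $e^{\Theta(\sqrt T)}$ iterations, with probability tending to one half. One generalized least squares step removes the problem.

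## 1 Introduction

Large factor models are routinely estimated by the Expectation Maximization (EM) algorithm combined with the Kalman smoother (Doz et al., 2012; Barigozzi and Luciani, 2019b). Barigozzi and Luciani (2019a), henceforth BL, carry this method over to data in levels, where it is used to measure output gaps. In such data many series have a stochastic trend of their own: Barigozzi et al. (2025) count 57 out of 118.

BL add each idiosyncratic trend to the state vector. The corresponding measurement equation then has no error term, so they give it an artificial noise with variance $\phi$. They start $\phi$ at $10^{-5}$ and update it with the other parameters. Their consistency theorem concerns the model without these additional states.

In this paper we ask how long this algorithm has to run. The answer is that, on typical data, it needs exponentially many iterations. Three facts combine. First, if the idiosyncratic increments have first-order autocorrelation $\rho>0$, as in the simulations of BL, the likelihood drives $\phi$ to zero, and after $k$ iterations $\phi$ is of order $1/k$. Second, the step taken by the loadings is proportional to $\phi$, so the step sizes add up only to $\log k$. Third, in the direction of a common trend each step is further divided by $T$. With one observed factor, a small starting error is multiplied after $k$ iterations by approximately
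$$
\left(1+2\rho k\phi_0/v\right)^{-\mathrm{DW}/(2\rho)} .
$$
Here $\phi_0$ is the initial noise variance, $v$ is the variance of the idiosyncratic increments, and DW is the Durbin–Watson statistic of the factor. For an integrated factor, DW is of order $1/T$.

Our main result establishes this slowness for the complete algorithm, in which the factors are latent and all loadings, variances and VAR coefficients are updated. The difficulty is to control a nonlinear recursion of growing dimension over exponentially many steps. We do so by using the monotonicity of the likelihood to confine the fast parameters, up to a rotation, and then following the slow ones explicitly.

The closest work is Opschoor and van Dijk (2025). They show that EM stagnates in stationary factor models with a small artificial noise, a device of Bańbura and Modugno (2014), and they recommend an adaptive EM or a larger noise. That the loadings move by $O(\phi)$ per iteration goes back to Bermond and Cardoso (1999) and Petersen et al. (2005). This suggests about $1/\phi$ iterations. We find that a common trend raises the count to $T/\phi$, and that re-estimating $\phi$ makes it exponential. The initial noise level then affects only the prefactor.

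Slow convergence of EM near a zero variance is also well known (see, e.g., Meng and van Dyk, 1998). In the statistical theory of EM, iteration counts are logarithmic in the sample size for regular problems (Balakrishnan et al., 2017) and polynomial for singular mixtures (Dwivedi et al., 2020). We know of no earlier exponential count for a linear Gaussian state space model on typical data.

Section 2 sets out the model. Section 3 gives the results for the complete algorithm and a remedy. Section 4 gives finer results for observed factors, and Section 5 evaluates them numerically. Section 6 concludes. Proofs are in the appendices.

## 2 Model and assumptions

For $i=1,\dots,n$ and $t=1,\dots,T$, the data are generated by
$$
x_{it}=\lambda_i'f_t+\xi_{it},\qquad 
\xi_{it}=\begin{cases}\xi_{it-1}+\varepsilon_{it},& i\in\mathcal I_1,\\ \varepsilon_{it},& i\in\mathcal I_0,\end{cases}\tag{1}
$$
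with $f_t=0$ and $\xi_{it}=0$ for $t\le 0$. The sets $\mathcal I_0$ and $\mathcal I_1$ are a known partition of the series, and $n_1=\#\mathcal I_1$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{op}$ for the spectral norm, and $M$ for a fixed positive constant.

**Assumption 1.** (a) $f_t$ is a $q$-dimensional Gaussian VAR($p$) with positive definite innovation covariance; (b) it satisfies the $I(1)$ conditions of Johansen (1995, Theorem 4.2) with cointegration rank $d$, where $0\le d<q$.

**Assumption 2.** (a) $(\varepsilon_{1t}\cdots\varepsilon_{nt})'$ is a zero-mean stationary Gaussian process independent of the factors; (b) the covariance matrix of the $nT$ variables $\varepsilon_{it}$ has spectral norm at most $M$, and $v_i=\mathrm{Var}(\varepsilon_{it})\ge 1/M$; (c) $\|\lambda_i\|\le M$, $\sum_{\mathcal I_0}\lambda_i\lambda_i'\succeq (n/M)I_q$ and $\sum_{\mathcal I_1}\lambda_i\lambda_i'\succeq (n_1/M)I_q$.

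Assumption 2(b) allows weak serial and cross-sectional correlation. We choose coordinates so that the stationary covariance of $\Delta f_t$ is $I_q$ and $f_t=(f_{\mathrm{tr},t}'\ f_{\mathrm{cy},t}')'$. The $q-d$ trends $f_{\mathrm{tr},t}$ are not cointegrated, and the $d$ cycles $f_{\mathrm{cy},t}$ are $I(0)$. Other $q$-vectors are split in the same way. Let
$$
\Psi=T^{-2}\sum_{t=1}^T f_{\mathrm{tr},t}f_{\mathrm{tr},t}' .
$$
Let $\rho_i$ be the first-order autocorrelation of $\varepsilon_{it}$, and let $\Gamma_1$ be the symmetric part of the first autocovariance of $\Delta f_t$. If the loading of a series $i\in\mathcal I_1$ is wrong by $\delta$, its differenced residual has first-order autocorrelation
$$
\varrho_i(\delta)=\frac{v_i\rho_i+\delta'\Gamma_1\delta}{v_i+\|\delta\|^2}.
$$

The algorithm works with the Gaussian quasi-likelihood $\ell$ of the model
$$
\begin{aligned}
x_{it}&=l_i'F_t+e_{it}, && i\in\mathcal I_0,\\
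x_{it}&=l_i'F_t+w_{it}+\nu_{it},\qquad w_{it}=w_{it-1}+e_{it}, && i\in\mathcal I_1,\\
F_t&=A_1F_{t-1}+\dots+A_pF_{t-p}+u_t .
\end{aligned}\tag{2}
$$
Initial states are zero, and $e_{it}\sim\mathcal N(0,\sigma_i^2)$, $\nu_{it}\sim\mathcal N(0,\phi_i)$ and $u_t\sim\mathcal N(0,\Gamma_u)$ are all independent. A superscript $(k)$ denotes the $k$-th iterate. Every $\phi_i$ starts at the same deterministic $\phi_0>0$.

**Assumption 3.** As $n,T\to\infty$, and possibly after a nonsingular linear transformation of the starting factors:

(a) there is a deterministic sequence $\vartheta\to0$ with
$$
\vartheta^2\ge\frac{\log n}{T}+\frac1{n_1}\Big(\log n+\frac nT+\frac Tn+n\phi_0\Big);
$$
(b) $\sum_{i=1}^n\|l_i^{(0)}-\lambda_i\|^2=O_p(n_1\vartheta^2)$;

(c) the starting values of $\max_i\|l_i\|$, $\max_i\sigma_i^{2}$, $\max_i\sigma_i^{-2}$, $\max_j\|A_j\|$ and $\|\Gamma_u^{-1}\|$ are $O_p(1)$;

(d) with probability tending to one, $\varrho_i(\delta)\ge1/M$ for all $i\in\mathcal I_1$ and all $\|\delta\|\le\|l_i^{(0)}-\lambda_i\|$.

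Part (a) allows both $n_1=o(n)$, as BL assume, and $n_1\asymp n$, as in applications. If $n_1\asymp n\asymp T$ and $\phi_0=O(1/n)$, we can take $\vartheta^2\asymp(\log T)/T$. We call this the *balanced case*.

Parts (b) and (c) hold for the initialization by principal components (PC) of the differenced data used by BL (see Appendix B). They continue to hold if a bounded number of starting loadings are moved by fixed amounts. Part (d) is the substantive condition. It holds if the $\rho_i$, $i\in\mathcal I_1$, are positive and bounded away from zero and the starting errors are small enough. If in addition $\Gamma_1\succeq0$, it holds for any bounded starting errors. In the simulations of BL, $\rho_i\in[0.2,0.6]$.

## 3 Estimation and asymptotic properties

Let $F$ be the $T\times q$ matrix of latent factors in (2), and let $x_i$ and $w_i$ be $T$-vectors, with $w_i=0$ for $i\in\mathcal I_0$. Let $L$ be the $T\times T$ lag matrix and $D=I_T-L$. Write $\mathrm E_k$ for expectation given the data under the $k$-th iterate, as computed by the Kalman smoother. We study the exact M-step:
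$$
l_i^{(k+1)}=\big(\mathrm E_k[F'F]\big)^{-1}\mathrm E_k[F'(x_i-w_i)].\tag{3}
$$
The quantity $T^{-1}\mathrm E_k\|x_i-w_i-Fl_i^{(k+1)}\|^2$ becomes the new $\sigma_i^2$ if $i\in\mathcal I_0$ and the new $\phi_i$ if $i\in\mathcal I_1$. In the latter case the new $\sigma_i^2$ is $T^{-1}\mathrm E_k\|Dw_i\|^2$. The VAR is updated by unrestricted least squares on the smoothed moments.

The EM map commutes with nonsingular linear transformations of the factors. To compare an iterate with the truth, we use the transformation for which
$$
\sum_{i\in\mathcal I_1}\lambda_i\,\delta_i^{(k)\prime}=0,\qquad\text{where }\ \delta_i^{(k)}=l_i^{(k)}-\lambda_i .\tag{4}
$$
This convention is not part of the algorithm. It does not affect the estimate $\widehat\chi_{it}^{(k)}=l_i^{(k)\prime}\mathrm E_k[F_t]$ of the common component $\chi_{it}=\lambda_i'f_t$.

**Proposition 1.** *Let Assumptions 1–3 hold. For each $\epsilon>0$ there is a constant $C$ such that, for large $n$ and $T$, the following statements hold jointly with probability at least $1-\epsilon$. They hold for all $k$ if $d=0$, and for all $k$ with $\log(1+k\phi_0)\le 1/(C\vartheta^2)$ if $d>0$.*

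*(a) For $i\in\mathcal I_0$ and $k\ge1$, $\|\delta_i^{(k)}\|\le C\vartheta$.*

*(b) For $i\in\mathcal I_1$,*
$$
\|\delta^{(k)}_{i,\mathrm{tr}}-\delta^{(0)}_{i,\mathrm{tr}}\|\le C\vartheta\|\delta_i^{(0)}\|+C\vartheta^2\log(1+k\phi_0).
$$

*(c) If $d=0$ and $i\in\mathcal I_1$, then $\|\delta_i^{(k)}-e^{-u\Psi^{-1}}\delta_i^{(0)}\|\le C\vartheta$, where $u\ge0$ solves*
$$
2\int_0^u\varrho_i\big(e^{-z\Psi^{-1}}\delta_i^{(0)}\big)\,\mathrm dz=\frac{\log(1+k\phi_0)}{T}.\tag{5}
$$

*(d) For all $i$, $\ T^{-2}\sum_t\big(\widehat\chi^{(k)}_{it}-\chi_{it}-\delta_{i,\mathrm{tr}}^{(k)\prime}f_{\mathrm{tr},t}\big)^2\le C\vartheta^2$.*

By part (d), an error in a trend loading puts a spurious stochastic trend into the estimated common component. Three consequences follow.

First, let $d=0$, fix $i\in\mathcal I_1$, and suppose that $\delta_i^{(0)}\to_p\bar\delta\ne0$. By part (c), along any deterministic sequence of iteration counts $k$,
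$$
\delta_i^{(k)}\to_p0\quad\text{if and only if}\quad T^{-1}\log(1+k\phi_0)\to\infty .
$$
For $i\in\mathcal I_0$, one iteration is enough. When $q=1$, let $K$ be the first iteration at which the error is halved, and suppose $\log(1/\phi_0)=o(T)$. Changing variables in (5) gives
$$
\frac{\log K}{T}\ \xrightarrow{d}\ 2\omega^2\int_0^1W(z)^2\,\mathrm dz\ \int_{|\bar\delta|/2}^{|\bar\delta|}\frac{\varrho_i(y)}{y}\,\mathrm dy ,
$$
where $\omega^2$ is the long-run variance of $\Delta f_t$ and $W$ is a standard Wiener process.

Second, take the balanced case and any cointegration rank. By part (b), a fixed starting error in a trend loading keeps at least half its size for $e^{cT/\log T}$ iterations. The probability of this is arbitrarily close to one when $c$ is small.

Third, the PC start has $\max_i\|\delta_i^{(0)}\|=O_p(\vartheta)$. In the balanced case, the trend loadings of the series in $\mathcal I_1$ then move by $o_p(T^{-1/2})$ whenever $\log k=o(\sqrt T/\log T)$. For these parameters, any polynomial number of iterations returns the PC estimator to first order.

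The cause is the regression in levels in (3). The likelihood itself is not flat. To see this, put $\Sigma_i=\sigma_i^2I_T+\phi_iDD'$ at the current iterate and define
$$
\check l_i=\big(\mathrm E_k[F'D'\Sigma_i^{-1}DF]\big)^{-1}\mathrm E_k[F'D'\Sigma_i^{-1}Dx_i],\qquad i\in\mathcal I_1 .\tag{6}
$$

**Proposition 2.** *On the event of Proposition 1, and for the same $k$, $\max_{i\in\mathcal I_1}\|\check l_i-\lambda_i\|\le C\vartheta$. Replacing $l_i^{(k)}$ by $\check l_i$ for all $i\in\mathcal I_1$ raises $\ell$ by at least $C^{-1}T\sum_{\mathcal I_1}\|\check l_i-l_i^{(k)}\|^2$.*

Step (6) is the M-step obtained when only the factors are treated as missing. Reducing the missing data in this way is a standard idea (Meng and van Dyk, 1997). Here one such step does the work of exponentially many ordinary ones. Dropping $\Sigma_i^{-1}$ from (6) changes the result by $O(\phi_0)$ and leaves a regression in first differences, which needs only the usual output of the smoother.

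## 4 Observed factors, white noise increments, dynamic loadings

When the factors are observed, the recursion separates across series. We can then allow lagged factors and correct specification, and resolve errors of order $T^{-1/2}$.

Fix one series in $\mathcal I_1$ and drop its index. In this section $F$ is the observed matrix with rows $F_t'=(f_t'\cdots f_{t-s}')$ for a fixed $s\ge 0$, and $x=F\lambda+\xi$. Let $Z=DF$, and define
$$
\lambda^*=(Z'Z)^{-1}Z'Dx,\qquad \mathcal M=(F'F)^{-1}Z'Z,\qquad \eta^{(k)}=l^{(k)}-\lambda^* .
$$
Thus $\lambda^*$ maximizes the quasi-likelihood of the model without artificial noise, and $\mathcal M$ is a matrix Durbin–Watson statistic. With $\widehat y=Dx-Z\lambda^*$, put
$$
\widehat v=T^{-1}\|\widehat y\|^2,\qquad \widehat\rho=\Big(\sum_{t\ge2}\widehat y_t\widehat y_{t-1}+\tfrac12\widehat y_1^2\Big)\Big/\|\widehat y\|^2 .
$$

**Proposition 3.** *Let Assumptions 1, 2(a) and 2(b) hold, let $T\to\infty$, and let $\sigma^{2(0)}$ and its inverse be $O_p(1)$. Suppose that either*

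*(i) $\rho>0$, $\phi_0\to0$ and $\eta^{(0)}=o_p(1)$; or*

*(ii) $\varepsilon_t$ is white noise, $\sqrt T\phi_0\to0$ and $\eta^{(0)}=o_p(T^{-1/4})$.*

*Then, on the event $\widehat\rho>0$,*
$$
\sup_{k\ge0}\Big\|\eta^{(k)}-\big(1+2\widehat\rho k\phi_0/\widehat v\big)^{-\mathcal M/(2\widehat\rho)}\eta^{(0)}\Big\|=o_p\big(\|\eta^{(0)}\|+T^{-1/2}\big).\tag{7}
$$
*If $\phi$ is held at $\phi_0$, the same bound holds for either sign of $\widehat\rho$, with $\exp(-k\phi_0\mathcal M/\widehat v)$ in place of the matrix power.*

Suppose now that there is one common trend, so that $T^{-1/2}F_{\lfloor Tz\rfloor}\Rightarrow\psi W(z)$ for some vector $\psi\neq0$. Let $\Gamma$ be the stationary covariance of $\Delta F_t$, and put
$$
\mathcal L=\psi'\Gamma^{-1}\psi\int_0^1W(z)^2\,\mathrm dz,\qquad K=\min\big\{k:\|F\eta^{(k)}\|\le\tfrac12\|F\eta^{(0)}\|\big\}.
$$

**Proposition 4.** *In addition to the conditions of Proposition 3, let $q-d=1$, $\log(1/\phi_0)=o(\sqrt T)$ and $\|\eta^{(0)}\|+T^{-1/2}=O_p(|\psi'\eta^{(0)}|)$. Then*
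$$
\frac{\log_4K}{T}\xrightarrow{d}\rho\,\mathcal L\quad\text{in case (i)},\qquad\qquad \frac{\log_4K}{\sqrt T}\xrightarrow{d}\max(\mathcal Z,0)\,\mathcal L\quad\text{in case (ii)},
$$
*where $\mathcal Z$ is standard normal and independent of $W$. In case (ii), $K=O_p(T/\phi_0)$ on the event $\widehat\rho<0$. If $\phi$ is held at $\phi_0$, then $\phi_0K/T\xrightarrow{d}v\,\mathcal L\log2$ in both cases.*

The last condition says that the starting error has a component in the trend direction. In case (ii) it holds when the algorithm is started at the true loadings. So even under correct specification, the sign of a sample autocorrelation decides whether $K$ is at most of order $T/\phi_0$ or is exponential in $\sqrt T$.

## 5 Numerical results

Along an eigenvector of $\mathcal M$ with eigenvalue $m$, the leading term in (7) is halved after
$$
\frac{\widehat v}{2\widehat\rho\,\phi_0}\big(4^{\widehat\rho/m}-1\big)
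$$
iterations. With $\phi$ held fixed, the count is $\widehat v\log2/(m\phi_0)$. Table 1 evaluates these formulas; it does not report simulations. We take $\widehat v=1$, $\phi_0=10^{-5}$ and $\widehat\rho=0.4$, the midpoint of the range in BL. For a random walk factor, $1/(mT)$ converges in law to $\int_0^1W^2$, which has mean $0.5$. We use the more favourable value $0.3$.

**Table 1.** Iterations needed to halve an error in a loading

| Direction | $1/m$ | $\phi$ fixed | $\phi$ re-estimated |
|---|---|---|---|
| stationary | 1 | $6.9\times10^4$ | $9.3\times10^4$ |
| trend, $T=100$ | 30 | $2.1\times10^6$ | $2.1\times10^{12}$ |
| trend, $T=200$ | 60 | $4.2\times10^6$ | $3.5\times10^{19}$ |
| trend, $T=300$ | 90 | $6.2\times10^6$ | $5.9\times10^{26}$ |

In a stationary direction it hardly matters whether $\phi$ is re-estimated. In a trend direction it makes a difference of six to twenty orders of magnitude. Raising $\phi_0$ to $10^{-2}$ only divides every entry by one thousand.

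## 6 Concluding remarks

This paper shows that re-estimating the variance of the artificial noise can make the EM algorithm exponentially slow in non-stationary factor models. The parameters affected are the trend loadings of series with idiosyncratic trends. This does not make the estimator inconsistent when it starts from principal components. It does mean that, for these loadings, the accuracy obtained is that of the starting value. Step (6) removes the problem.

Some cases are not settled. With latent cointegrated factors we prove a lower bound but not the exact exponent. White noise increments and dynamic loadings are treated only with observed factors. We have not considered deterministic terms, diffuse initial states, or negatively autocorrelated increments.

## References

Balakrishnan, S., M. J. Wainwright, and B. Yu (2017). Statistical guarantees for the EM algorithm: From population to sample-based analysis. *Annals of Statistics* 45, 77–120.

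Bańbura, M. and M. Modugno (2014). Maximum likelihood estimation of factor models on datasets with arbitrary pattern of missing data. *Journal of Applied Econometrics* 29, 133–160.

Barigozzi, M., C. Lissona, and M. Luciani (2025). Measuring the Euro Area output gap. arXiv:2505.05536.

Barigozzi, M. and M. Luciani (2019a). Quasi maximum likelihood estimation of non-stationary large approximate dynamic factor models. arXiv:1910.09841.

Barigozzi, M. and M. Luciani (2019b). Quasi maximum likelihood estimation and inference of large approximate dynamic factor models via the EM algorithm. arXiv:1910.03821.

Bermond, O. and J.-F. Cardoso (1999). Approximate likelihood for noisy mixtures. *Proceedings of ICA'99*.

Dempster, A. P., N. M. Laird, and D. B. Rubin (1977). Maximum likelihood from incomplete data via the EM algorithm. *Journal of the Royal Statistical Society B* 39, 1–38.

Doz, C., D. Giannone, and L. Reichlin (2012). A quasi–maximum likelihood approach for large, approximate dynamic factor models. *Review of Economics and Statistics* 94, 1014–1024.

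Dwivedi, R., N. Ho, K. Khamaru, M. J. Wainwright, M. I. Jordan, and B. Yu (2020). Singularity, misspecification and the convergence rate of EM. *Annals of Statistics* 48, 3161–3182.

Hamilton, J. D. (1994). *Time Series Analysis*. Princeton University Press.

Johansen, S. (1995). *Likelihood-Based Inference in Cointegrated Vector Autoregressive Models*. Oxford University Press.

Koopman, S. J. (1993). Disturbance smoother for state space models. *Biometrika* 80, 117–126.

Meng, X.-L. and D. van Dyk (1997). The EM algorithm—an old folk-song sung to a fast new tune. *Journal of the Royal Statistical Society B* 59, 511–567.

Meng, X.-L. and D. van Dyk (1998). Fast EM-type implementations for mixed effects models. *Journal of the Royal Statistical Society B* 60, 559–578.

Opschoor, D. and D. van Dijk (2025). Slow expectation–maximization convergence in low-noise dynamic factor models. *Journal of Applied Econometrics* 40, 829–845.

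Petersen, K. B., O. Winther, and L. K. Hansen (2005). On the slow convergence of EM and VBEM in low-noise linear models. *Neural Computation* 17, 1921–1926.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

## Appendix A  The EM recursions

Let $N=DD'$ and $B=I_T-N/2$. Then $0\preceq N\preceq4I_T$, $\operatorname{tr}N=2T-1$ and $y'By=\sum_{t\ge2}y_ty_{t-1}+y_1^2/2$.

Fix a series in $\mathcal I_1$ and drop its index. Write $\mathrm E$ for the current conditional expectation and $+$ for updated values. Put
$$
y=D(x-Fl),\qquad \Sigma=\sigma^2I_T+\phi N,\qquad S=\mathrm E[F'F],\qquad g=\mathrm E[(DF)'\Sigma^{-1}y].
$$
The next lemma writes the M-step in score form, in the manner of Koopman (1993). It holds for latent and for observed factors.

**Lemma 1.** *The M-step is*
$$
l^+=l+\phi S^{-1}g,\qquad \phi^+=\phi-\kappa\phi^2,\qquad \sigma^{2+}=\sigma^2+\frac{\sigma^4}{T}\big(\mathrm E[y'\Sigma^{-2}y]-\operatorname{tr}\Sigma^{-1}\big),\tag{A1}
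$$
*where*
$$
T\kappa=\operatorname{tr}(\Sigma^{-1}N)-\mathrm E[y'\Sigma^{-1}N\Sigma^{-1}y]+g'S^{-1}g.\tag{A2}
$$
*Let $c_0=T^{-1}\mathrm E\|y\|^2$ and $c_1=T^{-1}\mathrm E[y'By]$. If $\sigma^2$, $\sigma^{-2}$ and $c_0$ are bounded, then*
$$
\sigma^{2+}=c_0+O(\phi),\qquad \sigma^4\kappa=2c_1+2(\sigma^2-c_0)+\sigma^4\,\frac{g'S^{-1}g}{T}+O(\phi+T^{-1}).\tag{A3}
$$

*Proof.* In model (2) the series are independent given $F$, and $y=e+D\nu$. Hence, given $F$ and the data, $\nu$ has mean $\phi D'\Sigma^{-1}y$ and covariance $\phi I_T-\phi^2D'\Sigma^{-1}D$. Likewise $e$ has mean $\sigma^2\Sigma^{-1}y$ and covariance $\sigma^2I_T-\sigma^4\Sigma^{-1}$.

It follows that $\mathrm E[F'\nu]=\phi g$. Since $x-w=Fl+\nu$, equation (3) gives $l^+$. Moreover,
$$
T\phi^+=\mathrm E\|\nu-F(l^+-l)\|^2=\mathrm E\|\nu\|^2-\phi^2g'S^{-1}g,\qquad T\sigma^{2+}=\mathrm E\|e\|^2 .
$$
This proves (A1) and (A2). For (A3), use $\|\Sigma^{-1}-\sigma^{-2}I_T\|_{op}=O(\phi)$ and $N=2(I_T-B)$. $\Box$

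**Lemma 2.** *Let $z_{j+1}=(1-a_j)z_j+a_j\epsilon_j+r_j$ be a real sequence with $0\le a_j\le\bar a\le1/2$. Then*
$$
\Big|z_k-e^{-\sum_{j<k}a_j}z_0\Big|\le\bar a|z_0|+\max_{j<k}|\epsilon_j|+\sum_{j<k}|r_j| .
$$

*Proof.* Solve the recursion. The weights on the $\epsilon_j$ are nonnegative and sum to at most one. With $A=\sum_{j<k}a_j$, we have $e^{-(1+\bar a)A}\le\prod_{j<k}(1-a_j)\le e^{-A}$. These two bounds differ by at most $\bar aAe^{-A}\le\bar a$. $\Box$

## Appendix B  Proof of Propositions 1 and 2

Put $\zeta=n_1\vartheta^2/n$. By Assumption 3(a),
$$
\vartheta^2\ge\zeta\ge n^{-1}\log n+T^{-1}+Tn^{-2}+\phi_0 .
$$
Let $\mathbf f$ be the $T\times q$ matrix of true factors, $Z=D\mathbf f$, and $\mathcal E=(\varepsilon_1\cdots\varepsilon_n)$. Let $U=\operatorname{diag}(T^{-1/2}I_{q-d},I_d)$, and let $\Gamma_{\mathrm{cy}}$ be the stationary covariance of the cycles.

***A good event.*** With probability at least $1-\epsilon$, for constants depending on $\epsilon$, the bounds in Assumption 3 hold together with the following, uniformly in $i$:
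$$
\|\mathcal E\|_{op}^2\le C(n+T)\le CnT\zeta,\tag{B1}
$$
$$
\begin{gathered}
\widehat v_i:=T^{-1}\|\varepsilon_i\|^2=v_i+O(\vartheta),\qquad T^{-1}\varepsilon_i'B\varepsilon_i=v_i\rho_i+O(\vartheta),\\ T^{-1}(Z\ \ BZ\ \ \mathbf fU)'\varepsilon_i=O(\vartheta),
\end{gathered}\tag{B2}
$$
$$
\begin{gathered}
T^{-1}Z'Z=I_q+O(T^{-1/2}),\qquad T^{-1}Z'BZ=\Gamma_1+O(T^{-1/2}),\\ T^{-1}U\mathbf f'\mathbf fU=\operatorname{diag}(\Psi,\Gamma_{\mathrm{cy}})+O(T^{-1/2}).
\end{gathered}\tag{B3}
$$
On the same event, $\Psi$ and the Gram matrix of $T^{-1/2}(Z\ LZ\cdots L^pZ)$ have eigenvalues bounded away from zero and infinity.

For (B1), note that $a'\mathcal Eb$ is Gaussian with variance at most $M$ for unit vectors $a$ and $b$, and take a union bound over $1/4$-nets of the two spheres. For (B2), use the Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1), Gaussian tail bounds given $\mathbf f$, and $\vartheta^2\ge(\log n)/T$. The statements on the factors are the standard moment limits for a cointegrated VAR (Hamilton, 1994, Proposition 18.1). The limits are nonsingular because the innovation covariance is.

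The rest of the argument is deterministic, and no constant depends on $i$, $k$, $n$ or $T$. Call a parameter value *admissible* if $0<\phi_i\le2\phi_0$ and all of $\|l_i\|$, $\sigma_i^2$, $\sigma_i^{-2}$, $\|A_j\|$ and $\|\Gamma_u^{-1}\|$ are at most $M_*$. The constant $M_*$ is chosen below from the constants of the good event. For any parameter value, put $\delta_i=l_i-\lambda_i$ and $b^2=n^{-1}\sum_i\|\delta_i\|^2$.

***E-step.*** Take an admissible value with $b=o(1)$. We claim that
$$
F=\mathbf fH+R,\qquad \|H-I_q\|\le Cb,\qquad \mathrm E\|R\|^2\le CT(\zeta+b^2),\tag{B4}
$$
where $H$ is fixed given the data.

The conditional law of $\operatorname{vec}F$ is Gaussian with precision matrix $J=\sum_il_il_i'\otimes Q_i+P$. Here $Q_i=\sigma_i^{-2}I_T$ on $\mathcal I_0$, $Q_i=D'\Sigma_i^{-1}D$ on $\mathcal I_1$, and the prior precision $P$ has bounded spectral norm. By Assumption 2(c), $cnI\preceq J\preceq CnI$.

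Define $H$ by $\sum_{\mathcal I_0}\sigma_i^{-2}(\lambda_i-Hl_i)l_i'=0$, so that $\|H-I_q\|\le Cb$. At $F=\mathbf fH$, the gradient of $\log p(X|F)$, where $X$ denotes the data, is
$$
\sum_{\mathcal I_0}\sigma_i^{-2}\varepsilon_il_i'+D'\sum_{\mathcal I_1}\Sigma_i^{-1}\big\{\varepsilon_i+Z(\lambda_i-Hl_i)\big\}l_i' .
$$
Replacing $\Sigma_i^{-1}$ by $\sigma_i^{-2}I_T$ changes this by $O(n\phi_0\sqrt T)$. After the replacement, the terms in $\varepsilon_i$ are $O(\sqrt n\|\mathcal E\|_{op})$ and the others are $O(nb\sqrt T)$. The gradient of the log prior is $O(\|\mathbf f\|)=O(T)$. Multiplying the total by $J^{-1}$ gives $\|\mathrm EF-\mathbf fH\|\le C\sqrt T(\sqrt\zeta+b)$. Since $\operatorname{tr}J^{-1}\le CT/n$, (B4) follows.

***M-step.*** Suppose in addition that $b=O(\vartheta)$. Put $\widetilde F=FH^{-1}$. By (B3) and (B4),
$$
\begin{gathered}
\mathrm E\|\widetilde F-\mathbf f\|^2+\mathrm E\|DF-Z\|^2=O(T\vartheta^2),\\ T^{-1}U\,\mathrm E[\widetilde F'\widetilde F]\,U=\operatorname{diag}(\Psi,\Gamma_{\mathrm{cy}})+O(\vartheta).
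\end{gathered}\tag{B5}
$$

For $i\in\mathcal I_0$, write $x_i=\widetilde F\lambda_i+\varepsilon_i-(\widetilde F-\mathbf f)\lambda_i$ and regress on $\widetilde FU$. By (B2) and (B5), $U^{-1}(Hl_i^+-\lambda_i)=O(\vartheta)$. Therefore
$$
l_i^+=\lambda_i+O(\vartheta),\qquad \sigma_i^{2+}=v_i+O(\vartheta).\tag{B6}
$$

For the VAR, let $Y=(F\ LF\cdots L^pF)$. Since $D$ and $L$ commute, (B5) gives $\mathrm E[Y'Y]\succeq\frac14\mathrm E[(DY)'DY]\succeq cTI$. The update is equivalent to regressing $DF$ on $(LF\cdots L^pF)$, and $\mathrm E\|DF\|^2\le2qT$. Hence $A_j^+$, $\Gamma_u^+$ and $(\Gamma_u^+)^{-1}$ are bounded by a constant that does not depend on $M_*$.

For $i\in\mathcal I_1$ we have $y=\varepsilon_i-Z\delta_i-(DF-Z)l_i$. By (B2), (B3) and (B5),
$$
\begin{gathered}
c_0=v_i+\|\delta_i\|^2+O(\vartheta),\qquad c_1=v_i\rho_i+\delta_i'\Gamma_1\delta_i+O(\vartheta),\\ T^{-1}\sigma_i^2g=-\delta_i+O(\vartheta).
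\end{gathered}\tag{B7}
$$
Also,
$$
TS^{-1}=H^{-1}U\big\{\operatorname{diag}(\Psi^{-1},\Gamma_{\mathrm{cy}}^{-1})+O(\vartheta)\big\}UH'^{-1}.
$$
The cycle block of this matrix is $\Gamma_{\mathrm{cy}}^{-1}+O(\vartheta)$ and its off-diagonal blocks are $O(\vartheta)$. Its trend block is $T^{-1}\Psi^{-1}+O(\vartheta/T)+1_{d>0}\,O(\vartheta^2)$. With $h_i=\phi_i/\sigma_i^2$, (A1) now gives
$$
\delta_{i,\mathrm{cy}}^+=\delta_{i,\mathrm{cy}}-h_i\big\{\Gamma_{\mathrm{cy}}^{-1}\delta_{i,\mathrm{cy}}+O(\vartheta)\big\},\tag{B8}
$$
$$
\delta_{i,\mathrm{tr}}^+=\delta_{i,\mathrm{tr}}-\frac{h_i}{T}\big\{\Psi^{-1}\delta_{i,\mathrm{tr}}+O(\vartheta)\big\}+1_{d>0}\,h_i\,O\big(\vartheta^2+\vartheta\|\delta_{i,\mathrm{cy}}\|\big).\tag{B9}
$$

***The likelihood after one iteration.*** For any parameter value $\theta$ and any density $\pi$ of $F$,
$$
\ell(\theta)\ge\mathrm E_\pi\log p_\theta(X|F)-\mathrm{KL}\big(\pi\,\|\,p_\theta(F)\big),\tag{B10}
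$$
with equality when $\pi$ is the conditional law under $\theta$. We also use the following consequence of (B1) and the duality of the spectral and nuclear norms. If $(m_1\cdots m_n)$ has rank at most $4q$ and the scalars $\alpha_i$ are bounded, then
$$
\Big|\sum_i\alpha_i\varepsilon_i'm_i\Big|\le C\Big(nT\zeta\sum_i\|m_i\|^2\Big)^{1/2}.\tag{B11}
$$
Put $\ell_*=-\frac T2\sum_i\{1+\log(2\pi\widehat v_i)\}$. We show that the first iterate satisfies
$$
\ell(\theta^{(1)})\ge\ell_*-CnT\zeta.\tag{B12}
$$
The likelihood is invariant to transformations of the factors, so we may use the coordinates of Assumption 3. There $b^2=O(\zeta)$ at the start. Apply (B10) at $\theta^{(1)}$, taking for $\pi$ the conditional law under $\theta^{(0)}$.

The entropy of this law is at least $-CT\log n$, because $J\preceq CnI$. By the VAR update, the expected log prior is $-\frac T2\{q+\log\det(2\pi\Gamma_u^{(1)})\}\ge-CT$. So the Kullback–Leibler term is at most $CT\log n\le CnT\zeta$.

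Next put $m_i=(\mathbf f-\widetilde F)\lambda_i$ on $\mathcal I_0$ and $m_i=D(\mathbf f\lambda_i-Fl_i^{(0)})$ on $\mathcal I_1$. By (B4), $\sum_i\mathrm E\|m_i\|^2\le CnT\zeta$. Series $i$ contributes to $-2T^{-1}\mathrm E\log p_{\theta^{(1)}}(X|F)$ at most
$$
1+\log\big(2\pi T^{-1}\mathrm E\|\varepsilon_i+m_i\|^2\big)+O(\phi_0).
$$
On $\mathcal I_0$ this holds because $l_i^{(1)}$ fits at least as well as $H^{-1}\lambda_i$. On $\mathcal I_1$ it follows from $\det D=1$, (A3) and $l_i^{(1)}-l_i^{(0)}=O(\phi_0)$. Using $\log a\le\log\widehat v_i+(a-\widehat v_i)/\widehat v_i$, summing over $i$ and applying (B11) gives (B12).

***Confinement of later iterates.*** Let $\theta$ be admissible, satisfy (4), and have $\ell(\theta)\ge\ell(\theta^{(1)})$. We claim that
$$
n^{-1}\sum_{i=1}^n\|\delta_i\|^2+n_1^{-1}\sum_{\mathcal I_1}\|\delta_i\|^2\le C\vartheta^2.\tag{B13}
$$
Now put $m_i=\mathbf f\lambda_i-Fl_i$ on $\mathcal I_0$ and $m_i=D(\mathbf f\lambda_i-Fl_i)$ on $\mathcal I_1$, and let $\mu=(nT)^{-1}\sum_i\mathrm E\|m_i\|^2$.

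The equality case of (B10) gives $\ell(\theta)\le\mathrm E\log p_\theta(X|F)$. On $\mathcal I_1$ we have $\sigma_i^2I_T\preceq\Sigma_i\preceq(\sigma_i^2+4\phi_i)I_T$. Also $\log a+\widehat v_i/a\ge1+\log\widehat v_i$ for every $a>0$. With (B11), these facts yield
$$
\ell(\theta)\le\ell_*-nT\big(c\mu-C\sqrt{\zeta\mu}-C\phi_0\big).
$$
Comparison with (B12) gives $\mu\le C\zeta$. Writing $\bar Z=D\,\mathrm EF$, Jensen's inequality and $\|D\|_{op}\le2$ give
$$
\sum_{i=1}^n\|Z\lambda_i-\bar Zl_i\|^2\le CnT\zeta=Cn_1T\vartheta^2 .
$$
By (4), $\sum_{\mathcal I_1}(Z\lambda_i-\bar Zl_i)\lambda_i'=(Z-\bar Z)\sum_{\mathcal I_1}\lambda_i\lambda_i'$. The Cauchy–Schwarz inequality and Assumption 2(c) then give $\|Z-\bar Z\|^2\le CT\vartheta^2$. Finally, $Z\delta_i=(Z-\bar Z)l_i-(Z\lambda_i-\bar Zl_i)$, and (B13) follows from (B3).

The constant in (B13) does not rely on any earlier bound on the errors of $\theta$. This is why errors do not accumulate over the iterations.

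***Induction.*** Imposing (4) on the starting value transforms it by $I_q+O(\vartheta)$. Suppose that the iterates $0,\dots,k$, normalized by (4), are admissible and satisfy $\varrho_i(\delta_i^{(j)})\ge1/(2M)$ on $\mathcal I_1$. This is true for $k=0$, since the $\varrho_i$ are uniformly Lipschitz. We prove it for $k+1$, provided $k+1$ lies in the range of Proposition 1.

EM does not decrease the likelihood (Dempster et al., 1977). So (B13) holds for $1\le j\le k$, and it holds for $j=0$ by assumption. Hence (B4)–(B9) apply at each of these iterates.

We first account for renormalization. Let $\Lambda_1$ have rows $\lambda_i'$, $i\in\mathcal I_1$, and let $V$ have rows $(l_i^+-l_i)'$. Restoring (4) multiplies the loading matrix on the right by
$$
(I_q+G)^{-1}=I_q-(I_q+G)^{-1}G,\qquad G=(\Lambda_1'\Lambda_1)^{-1}\Lambda_1'V=O(\phi_0).
$$
Each coordinate of each loading therefore changes by at most $C$ times the average absolute step of that same coordinate over $\mathcal I_1$. In particular, $\delta_i^{(j+1)}-\delta_i^{(j)}=O(\phi_0)$ on $\mathcal I_1$.

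By (A3) and (B7), it follows that $\sigma_i^{2(j)}=v_i+\|\delta_i^{(j)}\|^2+O(\vartheta)$ for $1\le j\le k+1$. For $1\le j\le k$ we then have
$$
\sigma_i^{2(j)}\kappa_i^{(j)}=2\varrho_i(\delta_i^{(j)})+\sigma_i^{2(j)}\,\frac{g'S^{-1}g}{T}+O(\vartheta).\tag{B14}
$$
The middle term is nonnegative and bounded, and it is $O(1/T)$ if $d=0$. Thus $c\le\kappa_i^{(j)}\le C$ for $1\le j\le k$, while $|\kappa_i^{(0)}|\le C$. Since $1/\phi^+-1/\phi=\kappa/(1-\kappa\phi)$, we obtain, for $j\le k+1$,
$$
\phi_i^{(j)}\le2\phi_0,\qquad h_i^{(j)}\asymp\phi_i^{(j)}\asymp\frac{\phi_0}{1+j\phi_0},\qquad \tau_i^{(j)}:=\sum_{a<j}h_i^{(a)}\le C\log(1+j\phi_0).\tag{B15}
$$

All series in $\mathcal I_1$ thus have step sizes of the same order. By (B13), the average absolute cycle step is $O(h_i\vartheta)$, and the average absolute trend step is $h_i\,O(\vartheta/T+1_{d>0}\vartheta^2)$. Renormalization is therefore absorbed by the error terms, and (B8) and (B9) hold for the normalized iterates.

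By (B8), $\|\delta^{(j+1)}_{i,\mathrm{cy}}\|\le(1-ch_i^{(j)})\|\delta^{(j)}_{i,\mathrm{cy}}\|+Ch_i^{(j)}\vartheta$. Hence
$$
\|\delta^{(k+1)}_{i,\mathrm{cy}}\|\le\|\delta^{(0)}_{i,\mathrm{cy}}\|+C\vartheta,\qquad \sum_{j\le k}h_i^{(j)}\|\delta^{(j)}_{i,\mathrm{cy}}\|\le C\big(\|\delta_i^{(0)}\|+\vartheta\tau_i^{(k+1)}\big).
$$
Summing (B9) and using $1/T\le\vartheta^2$ gives
$$
\|\delta^{(k+1)}_{i,\mathrm{tr}}-\delta^{(0)}_{i,\mathrm{tr}}\|\le C\vartheta\|\delta_i^{(0)}\|+C\vartheta^2\tau_i^{(k+1)}.\tag{B16}
$$
If $d=0$, Lemma 2 applied to (B9) in an eigenbasis of $\Psi$ also gives
$$
\big\|\delta_i^{(k+1)}-\exp\big(-T^{-1}\tau_i^{(k+1)}\Psi^{-1}\big)\delta_i^{(0)}\big\|\le C\vartheta.\tag{B17}
$$

Choose $\epsilon_0\in(0,1)$ so that each $\varrho_i$ varies by at most $1/(2M)$ over distances $2\epsilon_0$. We have $\|\delta_i^{(k+1)}\|\le\|\delta_i^{(0)}\|+\epsilon_0$. For $d=0$ this follows from (B17). For $d>0$ it follows from the cycle bound, (B15) and (B16), once the constant defining the range of $k$ is large enough. Assumption 3(d) then gives $\varrho_i(\delta_i^{(k+1)})\ge1/(2M)$.

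Finally, for large $n$ and $T$, the bounds just obtained on the new loadings, variances and VAR parameters do not depend on $M_*$. Fix $M_*$ above these bounds and above those on the starting value. Then iterate $k+1$ is admissible, and the induction is complete.

***Conclusion of Proposition 1.*** Part (a) is (B6), since renormalization adds only $O(\phi_0)$. Part (b) follows from (B15) and (B16). Part (d) follows from $\|\mathrm EF-\mathbf f\|\le CT\vartheta$, which is implied by (B4), and from $\sum_t\|f_{\mathrm{cy},t}\|^2\le CT$.

For part (c), let $u_k=\tau_i^{(k)}/T$. By (A1) and (B14), for $j\ge1$,
$$
\log\big(\phi_i^{(j)}/\phi_i^{(j+1)}\big)=h_i^{(j)}\big\{2\varrho_i(\delta_i^{(j)})+O(\vartheta)\big\}.
$$
Summing over $j$ and using (B15) and (B17), we get
$$
\frac{\log(1+k\phi_0)}T=2\int_0^{u_k}\varrho_i\big(e^{-z\Psi^{-1}}\delta_i^{(0)}\big)\,\mathrm dz+O(\vartheta u_k+T^{-1}).
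$$
The integrand is bounded below, so the solution $u$ of (5) satisfies $|u-u_k|\le C(\vartheta u_k+T^{-1})$. Therefore
$$
\|e^{-u\Psi^{-1}}-e^{-u_k\Psi^{-1}}\|\le C|u-u_k|\,e^{-c\min(u,u_k)}\le C\vartheta
$$
for every $k$. Together with (B17), this proves (c). $\Box$

***Proof of Proposition 2.*** By (B5), $\mathcal J_i:=\mathrm E[(DF)'\Sigma_i^{-1}DF]=T\sigma_i^{-2}\{I_q+O(\vartheta)\}$. By (B7), $\check l_i-l_i=\mathcal J_i^{-1}g=-\delta_i+O(\vartheta)$, which is the first claim. Apply (B10) with the current conditional law of $F$. The replacement raises the right-hand side by $\frac12\sum_{\mathcal I_1}(\check l_i-l_i)'\mathcal J_i(\check l_i-l_i)$, which gives the second claim. $\Box$

***The principal component start.*** The differenced data matrix is $Z\Lambda'$ plus a matrix of spectral norm $O(\sqrt n+\sqrt T)$, where $\Lambda$ has rows $\lambda_i'$. Let $\widehat V$ contain its $q$ leading right singular vectors. The nonzero singular values of $Z\Lambda'$ are of order $\sqrt{nT}$, so the Davis–Kahan theorem gives $\|(\Lambda'\widehat V)^{-1}\|=O(n^{-1/2})$.

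The transformed PC factors $\widetilde{\mathbf f}=X\widehat V(\Lambda'\widehat V)^{-1}$ therefore satisfy $T^{-1}\|D\widetilde{\mathbf f}-Z\|^2=O(n^{-1}+T^{-1})$. Their loadings are the regression coefficients of $Dx_i$ on $D\widetilde{\mathbf f}$. Hence
$$
\|l_i^{(0)}-\lambda_i\|\le C\big(n^{-1/2}+T^{-1/2}+T^{-1}\|Z'D\xi_i\|\big).
$$
These errors are uniformly $O_p(\vartheta)$, as in (B2), and their squares sum to $O_p(1+n/T)$ by (B1). The variances of the differenced residuals converge uniformly to $\mathrm{Var}(\Delta\xi_{it})$, which Assumption 2(b) bounds above and below. The VAR fitted to $\widetilde{\mathbf f}$ is bounded by the argument following (B6). This verifies Assumptions 3(b) and 3(c).

## Appendix C  Proof of Propositions 3 and 4

Since $T^{-1}Z'Z\to_p\Gamma\succ0$, we may use the norm $\|\eta\|_Z=T^{-1/2}\|Z\eta\|$. For this norm $\mathcal M$ is self-adjoint, with eigenvalues $0<m_1\le m_2\le\dots\le4$. Put $\bar\eta=\|\eta^{(0)}\|_Z+T^{-1/2}$.

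In case (i), $\widehat\rho\to_p\rho$. In case (ii), $\sqrt T\widehat\rho\xrightarrow{d}\mathcal Z$, jointly with and independently of the limit of the factors. In both cases
$$
\phi_0+\bar\eta^2=o_p(|\widehat\rho|).\tag{C1}
$$
As in Appendix B, we work on events of probability close to one on which the stochastic bounds hold with fixed constants. All bounds are uniform in the iteration.

***The loadings.*** Given $F$, the mean of $\|Z'N^a\widehat y\|$ is at most $C4^a\|Z\|$. Hence $\sum_{a\ge1}8^{-a}\|Z'N^a\widehat y\|=O_p(\sqrt T)$. Expanding $\Sigma^{-1}$ in powers of $\phi/\sigma^2$ and using $Z'\widehat y=0$, we get
$$
\|Z'\Sigma^{-1}\widehat y\|\le C\phi\sqrt T\qquad\text{whenever }\phi/\sigma^2\le1/8\text{ and }\sigma^{-2}\text{ is bounded}.\tag{C2}
$$
Let $\bar\phi=2\phi_0$ if $\widehat\rho>0$ or if $\phi$ is held fixed, and let $\bar\phi=T^{-1/4}$ otherwise. Suppose inductively that $\phi^{(j)}\le\bar\phi$ and $\|\eta^{(j)}\|_Z\le2\bar\eta$ for $j\le k$.

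Since $y=\widehat y-Z\eta$, we have $c_0=\widehat v+O(\bar\eta^2)$ and $c_1=\widehat v\widehat\rho+O(\bar\eta^2)$. By (C2), $g=O(T\bar\eta)$. Since $F'F\succeq Z'Z/4$, this gives $T^{-1}g'S^{-1}g=O(\bar\eta^2)$. By (A3), $\kappa$ is bounded, so consecutive values of $\phi$ have ratio $1+O(\bar\phi)$. For $1\le j\le k$, (A3) then gives
$$
\sigma^{2(j)}=\widehat v+O(\phi^{(j)}+\bar\eta^2),\qquad \kappa^{(j)}=2\widehat\rho/\widehat v+O(\phi^{(j)}+\bar\eta^2).\tag{C3}
$$
For these $j$, (A1) and (C2) give
$$
\eta^{(j+1)}=\eta^{(j)}-\frac{\phi^{(j)}}{\widehat v}\,\mathcal M\big\{\eta^{(j)}+o(\bar\eta)\big\}.
$$
The step $j=0$ has size $O(\phi_0\bar\eta)$. Lemma 2, applied in an eigenbasis of $\mathcal M$, yields
$$
\eta^{(k+1)}=e^{-\tau_{k+1}\mathcal M}\eta^{(0)}+o(\bar\eta),\qquad \tau_k:=\widehat v^{-1}\sum_{j<k}\phi^{(j)}.\tag{C4}
$$
This extends the induction hypothesis on $\eta$. If $\phi$ is held fixed, it also proves the last claim of Proposition 3.

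***The noise variance when $\widehat\rho>0$.*** By (C1) and (C3), $\kappa^{(j)}=\{1+o(1)\}\,2\widehat\rho/\widehat v$ for $j\ge1$. So $\phi$ decreases from the first iterate on, which closes the induction. Summing the increments of $1/\phi$ gives
$$
\frac1{\phi^{(j)}}=\{1+o(1)\}\Big(\frac1{\phi_0}+\frac{2\widehat\rho j}{\widehat v}\Big),\qquad \tau_k=\{1+o(1)\}\,\frac{\log(1+2\widehat\rho k\phi_0/\widehat v)}{2\widehat\rho}.\tag{C5}
$$
Since $\sup_{a\ge0}|e^{-a\{1+o(1)\}}-e^{-a}|=o(1)$, (C4) and (C5) give (7). This proves Proposition 3. $\Box$

***The noise variance when $\widehat\rho<0$.*** Only case (ii) is relevant. Up to errors $O(T^{-1/2})$, the values of $T^{-1}y'N^ay$ for $a=0,1,2$ are $\widehat v$, $2\widehat v$ and $6\widehat v$, and those of $T^{-1}\operatorname{tr}N^a$ are $1$, $2$ and $6$.

Expand (A1) and (A2) to first order in $\phi\le T^{-1/4}$. By (C3), for $j\ge1$,
$$
\sigma^{2(j+1)}=\widehat v-2\phi^{(j)}+O(T^{-1/2}),\qquad \sigma^{4(j)}\kappa^{(j)}=2(\sigma^{2(j)}-\widehat v)+6\phi^{(j)}+O(T^{-1/2}).
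$$
Since $\phi^{(j)}-\phi^{(j-1)}=O(T^{-1/2})$, we get $\sigma^{4(j)}\kappa^{(j)}=2\phi^{(j)}+O(T^{-1/2})$ for $j\ge2$. Thus $\phi$ decreases whenever it exceeds $CT^{-1/2}$. Its relative steps are $o(1)$, so it remains $O(T^{-1/2})$, which closes the induction.

On the other hand, (C1) and (C3) show that $\phi^{(j)}$, $j\ge 1$, increases whenever it is below $c|\widehat\rho|$. Hence $\phi^{(j)}\ge\phi_0/2$ for all $j$, and
$$
\tau_k\ge k\phi_0/(2\widehat v).\tag{C6}
$$

***Halving times.*** With one common trend,
$$
T^{-1}\mathcal M^{-1}\xrightarrow{d}\Gamma^{-1}\psi\psi'\int_0^1W(z)^2\,\mathrm dz .
$$
So $(Tm_1)^{-1}\xrightarrow{d}\mathcal L$, while $(Tm_j)^{-1}\to_p0$ for $j\ge2$.

In eigen-coordinates orthonormal for $\|\cdot\|_Z$, we have $T^{-2}\|F\eta\|^2=\sum_j\eta_j^2/(Tm_j)$. By the condition on $\psi'\eta^{(0)}$, $T^{-1}\|F\eta^{(0)}\|$ is of exact order $\bar\eta$. Therefore (C4) gives, uniformly in $k$,
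$$
\|F\eta^{(k)}\|/\|F\eta^{(0)}\|=e^{-m_1\tau_k}+o_p(1).
$$
The sequence $m_1\tau_k$ increases to infinity in steps that are $o_p(1)$. Hence $m_1\tau_K\to_p\log2$.

If $\widehat\rho>0$, (C5) then gives
$$
\log K=\{1+o_p(1)\}\,\frac{\widehat\rho\log4}{m_1}+O_p\big(\log T+\log(1/\phi_0)\big).
$$
If $\widehat\rho<0$, (C6) gives $K=O_p(T/\phi_0)$, and so $\log K=o_p(\sqrt T)$. These two statements yield the limits in cases (i) and (ii). If $\phi$ is held fixed, then $\tau_K=K\phi_0/\widehat v$, which yields the last limit. This proves Proposition 4. $\Box$
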